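# Bayes-assisted confidence sequences under drift: an impossibility theorem and exact widths for prediction-powered inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes-assisted confidence sequence narrows when the data agree with a prior. A standard confidence sequence does not, but it still covers the running mean when the conditional mean drifts. We show that these two properties are incompatible. Every i.i.d. law with $2+\delta$ moments is a mixture of drifting laws under which the estimation error is, up to a negligible remainder, a Gaussian average independent of all the data. Hence the widths of any procedure that tolerates predictable drift can be matched, up to $o(1/\sqrt{t\log t})$ and an arbitrarily small loss of coverage, by widths chosen before seeing the data. For Gaussian prediction-powered inference with an unbiased predictor, we also find the optimal iterated-logarithm constant under constant, deterministic and predictable bias, at any limiting ratio of labelled to unlabelled data in $[0,1]$.

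## 1 Introduction

Prediction-powered inference (PPI) [2] uses a few labels to estimate the bias of a machine learning predictor, known as the *rectifier*. Kilian, Cortinovis and Caron [14] made PPI anytime-valid and narrowed its intervals with a zero-centred prior on the rectifier. Their rectifier is a fixed number, and they list non-i.i.d. observations among the directions for future work. In a long-running evaluation the rectifier can move, because the labels change or the predictor is updated. We determine how much of the gain from the prior can then be kept.

Let $\bar Y_t$ be the mean of $t$ observations with variance $\sigma^2$. The non-assisted and Bayes-assisted intervals of [14] are

$$
C^{\rm NA}_t=\Big[\bar Y_t\pm\frac{\sigma}{\sqrt t}\sqrt{\Big(1+\frac1{t\rho^2}\Big)\log\frac{t\rho^2+1}{\alpha^2}}\Big],\qquad
C^{\rm BA}_t=\Big[\bar Y_t\pm\frac{\sigma}{\sqrt t}\sqrt{\log\frac{t}{2\pi\alpha^2\eta_t(\bar Y_t/\sigma)^2}}\Big],
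$$

where $\eta_t$ is the prior convolved with $\mathcal N(0,1/t)$, and $\sigma$ is estimated in practice. For a constant mean, the possible gain is unbounded. A point mass at zero gives

$$
C^0_t=\Big[\bar Y_t\pm\sqrt{\bar Y_t^2+2\sigma^2\log(1/\alpha)/t}\Big],\tag{1}
$$

which inverts Wald's likelihood ratio test. This is an exact confidence sequence for Gaussian data. When the guess is right, its width is $O_P(t^{-1/2})$, below the iterated-logarithm scale

$$\ell_t=\sqrt{2\log\log t/t}.$$

The non-assisted interval has a different advantage. It bounds only the accumulated noise, so it also covers the running average of time-varying conditional means. Our main result, Theorem 3, says that no interval procedure with this property can profit from a prior beyond a lower-order term. This is so even when the data are in fact i.i.d. and the prior is exactly right.

Theorem 4 gives the optimal half-width $\kappa\ell_n$ for Gaussian PPI with $n$ labels, when the predictor happens to be unbiased. If $\sigma^2/n$ and $c^2/n$ are the variances of the estimated rectifier and of the average prediction, then $\kappa$ is as follows.

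| Rectifiers for which coverage is required | $\kappa^2$ |
|---|---|
| constant | $c^2$ |
| deterministic sequences | $\max\{c^2,\ \sigma^2/4+c^2/2\}$ |
| predictable sequences | $\sigma^2+c^2$, the non-assisted value |

Section 2 discusses earlier work. Section 3 states the impossibility theorem and the couplings behind it, and Section 4 treats PPI. Section 5 gives two examples in which $C^{\rm BA}_t$ loses its coverage, and Section 6 discusses limitations. All proofs are in the Supplement.

## 2 Related Work

Shortening a frequentist interval near a guessed value goes back to Pratt [17]. Cortinovis and Caron [3] brought the idea to PPI, and [14] made it sequential through the method of mixtures [18]. Non-assisted sequences for running conditional means were developed by Howard et al. [10] and Waudby-Smith et al. [22, §2.4]. Zhang et al. [23] use such bounds for prediction-powered monitoring under distribution shift.

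Farrell [6] and Duchi and Haque [5] proved iterated-logarithm lower bounds for a constant parameter, the latter for a deterministic radius shared by all parameter values. Wang and Ramdas [21] bound the width along a random subsequence of times, and Shekhar and Ramdas [20] bound an effective width defined by stopping times. Results for constant parameters must allow for (1), so they cannot exclude a gain from a prior.

Low [16] and Genovese and Wasserman [8] showed that honest nonparametric intervals and bands cannot adapt. The bound in [8] concerns the largest width of a band, up to constants. Theorem 3 constrains the law of the whole width sequence.

We borrow two ideas. A drift can be hidden so that the observed process remains Brownian, as in Kyle's model of insider trading [15] and the transformations of Jeulin and Yor [12]. Theorem 2 is a discrete relative of these constructions. For deterministic drift, we use the sparse mixtures and exceedance counts of Ingster [11] and Donoho and Jin [4], applied across time scales.

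## 3 Confidence sequences under drift

### 3.1 Background

All confidence sets are closed intervals, and $|C|$ denotes length. They may use independent side information, such as unlabelled data or randomisation. A burn-in is represented by setting $C_t=\mathbb R$ at early times. We fix $\alpha\in(0,1)$, and a bar denotes an average of the first $t$ terms.

**Definition 1 (Running-mean confidence sequence).** Let $\mu_t$ be the conditional mean of $Y_t$ given the past observations. The intervals $(C_t)$ form a $1-\alpha$ confidence sequence (CS) over a class of laws if, under every law in the class,
$$\Pr(\bar\mu_t\in C_t\text{ for all }t\ge1)\ge1-\alpha.\tag{2}$$

In the *Gaussian model*, $Y_t=\mu_t+\sigma Z_t$, with $\sigma$ known and $Z_t$ i.i.d. standard normal. We consider three classes: $(\mu_t)$ may be *constant*, any *deterministic* sequence, or *predictable*, meaning any function of the past observations.

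If a law in the class is selected by a random seed $\Xi$, then (2) also holds after averaging over $\Xi$. Our lower bounds come from choosing this seed.

### 3.2 Strong couplings that are independent of the data

The couplings used in [14] approximate the estimation error by a Gaussian average that follows the data. Under drift, that average can be independent of the data.

**Theorem 1 (Independent coupling, general case).** Let $P$ be a law on a standard Borel space. Let $g$ have mean $\mu$, variance $\sigma^2>0$ and a finite $p$th moment under $P$, where $2<p\le4$. On some probability space there exist a seed $\Xi$, i.i.d. observations $O_t\sim P$, and i.i.d. standard normals $Z'_t$ **independent of the whole sequence** $(O_t)$, with the following property. If
$$Y_t=g(O_t),\qquad \mu_t=\mathbb E[Y_t\mid \Xi,O_1,\dots,O_{t-1}],$$
then $\mathbb E(\mu_t-\mu)^2=O(t^{-1/4})$ and, for every $\beta<\frac34-\frac1{2p}$,
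$$\bar Y_t-\bar\mu_t=\sigma\bar Z'_t+o(t^{-\beta})\quad\text{a.s.}\tag{3}$$

The construction passes i.i.d. draws through a shuffle buffer. The output is still i.i.d., but its conditional mean given the inputs is the buffer average. Informally, each item contributes to $\sum\mu_t$ with a nearly exponential weight $E_i$, proportional to its time in the buffer. The accumulated error is then close to $\sum(1-E_i)(Y_i-\mu)$, which resembles a Bayesian bootstrap replicate [19].

Given the seed, these conditional laws are discrete. A second construction stays within the Gaussian model and has explicit constants.

**Theorem 2 (Independent coupling, Gaussian case).** Let $\sigma=1$ and $\varepsilon\in(0,1)$. There exist a seed independent of $(Z_t)$, a drift that is predictable given the seed, and i.i.d. standard normals $Z'_t$ independent of $(Y_t)$, such that:

1. the law of $(Y_t)_{t\ge1}$ is within total variation distance $\varepsilon/2$ of that of i.i.d. standard normals;
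2. with probability at least $1-\varepsilon/2$,
$$|\bar Z_t-\bar Z'_t|\le4\varepsilon^{-1/2}t^{-3/4}\log(4t/\varepsilon)\quad\text{for all }t\ge1.$$

### 3.3 No gain from a prior under predictable drift

**Theorem 3 (Impossibility of Bayes assistance).** Let $\varepsilon\in(0,1)$, and assume either of the following.

- **(a)** The intervals $(C_t)$, computed from $(O_t)$, satisfy (2) in the setting of Theorem 1. Fix $\beta\in(\frac12,\frac34-\frac1{2p})$ and put $e_t=At^{-\beta}$, for a sufficiently large $A=A(P,g,\beta,\varepsilon)$.
- **(b)** The intervals $(C_t)$ form a $1-\alpha$ CS in the Gaussian model with predictable drift. Let $P=\mathcal N(\mu,\sigma^2)$ for any $\mu$, and put $e_t=4\sigma\varepsilon^{-1/2}t^{-3/4}\log(4t/\varepsilon)$.

If $(C_t)$ is computed from i.i.d. data with law $P$, and $(Z'_t)$ is an independent sequence of i.i.d. standard normals, then
$$\Pr\Big(\sigma|\bar Z'_t|\le\tfrac12|C_t|+e_t\text{ for all }t\ge1\Big)\ge1-\alpha-\varepsilon.\tag{4}$$

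For example, a CS over all $[0,1]$-valued sequences satisfies (a) for every nondegenerate $P$ on $[0,1]$.

To interpret (4), run the procedure on a *simulated* sample from the law its prior favours, and record $w_t=|C_t|/2+e_t$. Then report $[\bar Y_t\pm w_t]$ on the real data. By (4), this is a $1-\alpha-\varepsilon$ CS in the Gaussian model under every predictable drift. It has the favourable widths whatever the truth is, so the prior has done no more than select a boundary, as $\rho$ does in $C^{\rm NA}_t$.

The allowance $e_t$ does not depend on the procedure. It is also $o(1/\sqrt{t\log t})$, the size of the approximation errors neglected in [14].

**Corollary 1 (Iterated logarithm in probability, at every law).** Under (a) or (b), for i.i.d. data with law $P$ and every $k<1$,
$$\liminf_{t\to\infty}\Pr\big(|C_t|\le2k\sigma\ell_t\big)\le\alpha.$$

By (1), this fails if coverage is required only for constant means.

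## 4 Anytime-valid PPI under drift

Suppose the predictions $f(X)$, labelled and unlabelled, are i.i.d. $\mathcal N(m,\sigma_f^2)$. The labels are
$$Y_i=f(X_i)-R_i,\qquad R_i=\Delta_i+\sigma Z_i,$$
where the i.i.d. standard normals $Z_i$ are independent of the predictions. The analyst observes predictions and labels, and knows $\sigma,\sigma_f>0$ but not $m$. The target is the running mean of the labels, $\bar\theta_n=m-\bar\Delta_n$.

By the $n$th label, $N_n$ unlabelled points have arrived. We take $N_n$ deterministic and nondecreasing, with $n/N_n\to r\in[0,1]$. Put
$$M_n=n+N_n,\qquad c^2=\lim_n\frac{n\sigma_f^2}{M_n}=\frac{r\sigma_f^2}{1+r}.$$
Write $Q_m$ for the law of the data when $\Delta_i=0$ for all $i$.

**Definition 2 (Optimal constant).** For a class of rectifier sequences, $\kappa$ is the infimum of those $k$ for which some $1-\alpha$ CS, valid for all $m$ and all rectifiers in the class, satisfies
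$$Q_m(|C_n|\le2k\ell_n)\to1\quad\text{for every }m.$$

**Theorem 4 (Exact widths).** For constant, deterministic and predictable rectifiers, respectively,
$$\kappa_{\rm const}^2=c^2,\qquad\kappa_{\rm det}^2=\max\Big\{c^2,\frac{\sigma^2}4+\frac{c^2}2\Big\},\qquad\kappa_{\rm pred}^2=\sigma^2+c^2.$$

With abundant unlabelled data, $r=0$, the three constants are $0$, $\sigma/2$ and $\sigma$. If $\sigma^2\le2c^2$, protection against every deterministic drift is free to first order.

For $c>0$, combining separately optimal sequences for $m$ and $\bar\Delta_n$ by a Minkowski sum, as in [14], would give $c$, $c+\sigma/2$ and $c+\sigma$. That combination is optimal for constant rectifiers and strictly suboptimal under either kind of drift.

## 5 Examples

In [14, §S6.4], the prior scale is $\tau=1/\sqrt{t^\star}$ for a target sample size $t^\star$. As $t^\star\to\infty$, the Gaussian, Laplace and Student priors used there converge weakly to a point mass. At each fixed time, the endpoints of $C^{\rm BA}_t$ therefore converge to those of (1). The same holds with an estimated variance, if we report $\mathbb R$ whenever the estimate is zero.

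Consequently, if (1) almost surely misses its target after any given burn-in, then the time-uniform coverage of $C^{\rm BA}_t$ after that burn-in tends to zero as $t^\star\to\infty$. This happens in both examples below. Neither contradicts [14], which assumes a fixed rectifier.

**A drift that cannot be detected.** Take the process of Theorem 1 with $\mu=0$. The observations are exactly i.i.d. with mean zero, so $|C^0_t|=O_P(t^{-1/2})$. If $C^0_t$ had coverage $1-\alpha'>0$ after a burn-in, Corollary 1 would give $1\le\alpha'$, a contradiction.

**Online recalibration.** Let $m$ be known and $f(X_i)-Y_i=Z_i$. The data are i.i.d. and the target $\theta=m$ is fixed. Before each label, recalibrate the predictor to $f_i=f-\bar Z_{i-1}$, with $\bar Z_0=0$. Its mean is $m_i=m-\bar Z_{i-1}$ and its residual is $R_i=Z_i-\bar Z_{i-1}$.

The PPI estimate $\bar m_n-\bar R_n$ has error $-\bar Z_n$, so the non-assisted interval with known variance remains valid. The Bayes-assisted width, however, is computed from $\bar R_n$.

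The residuals $R_2,\dots,R_n$ are independent of one another and of $\bar Z_n$, with variances $i/(i-1)$. Thus $\sqrt n(\bar Z_n,\bar R_n)$ converges in law to two independent standard normals. It follows that $\limsup_n\sqrt n(|\bar Z_n|-|\bar R_n|)$ exceeds any given number with positive probability. This is a tail variable, because each $Z_i$ enters with coefficient $O(\log n/\sqrt n)$. It is therefore almost surely infinite, and the interval with the half-width in (1) misses infinitely often.

## 6 Discussion

Bayes assistance keeps its coverage under a wrong prior, but its gain depends on restricting how the mean can change. Some gain survives arbitrary drift fixed in advance. Essentially none survives drift that responds to past observations.

Theorems 1 and 3(a) are nonparametric, whereas Theorem 4 assumes Gaussian data with known variances. Theorem 4 is a first-order result, and its procedures are not tuned for practical sample sizes. We do not claim that the exponents in $e_t$ are optimal.

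---

# Supplement

Section S1 states the classical results we use, Section S2 proves two lemmas, and Section S3 proves the results of the main text. The letter $C$ without a time index denotes a constant, and $\bar\Phi$ is the standard normal upper tail.

## S1 Additional background

**Anderson's inequality [1].** If $G$ is a centred Gaussian vector and $S$ is symmetric and convex, then $\Pr(G\in S+x)\le\Pr(G\in S)$ for every $x$.

**Gebelein's inequality [7].** If $(G,G')$ is bivariate normal with correlation $\varrho$, then any square-integrable functions of $G$ and of $G'$ have absolute correlation at most $|\varrho|$.

The next three results can be found in [9].

**Burkholder's inequality.** If $p\ge2$ and $D_i$ are martingale differences with $\|D_i\|_p\le d$, then $\mathbb E\max_{i\le j}|D_1+\dots+D_i|^p\le C_pd^pj^{p/2}$.

**Skorokhod embedding.** A centred law $\lambda$ is the law of $B(\tau)$, where $B$ is Brownian motion and $\tau$ is its exit time from an independent random interval. The law of that interval is an explicit measurable function of $\lambda$. Moreover, $\mathbb E\tau=\int x^2d\lambda$ and $\mathbb E\tau^{p/2}\le C_p\int|x|^pd\lambda$ for $p\ge2$.

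**Strong law.** Let $V_j$ be independent and centred, $1\le q\le2$, and $d_j\uparrow\infty$. If $\sum_j\mathbb E|V_j|^q/d_j^q<\infty$, then $V_1+\dots+V_j=o(d_j)$ a.s.

## S2 Secondary results

**Lemma S1.** Let $\mathcal H_1\subset\dots\subset\mathcal H_{K+1}$ be $\sigma$-fields. For $j\le K$, let $I_j$ be an $\mathcal H_j$-measurable interval and $\vartheta_j$ an $\mathcal H_{j+1}$-measurable variable. Suppose the conditional law of $\vartheta_j$ given $\mathcal H_j$ dominates $w>0$ times a normal law of variance at least $v>0$. Then, for $h>0$,
$$\min_{j\le K}\Pr(|I_j|\le2h)\le\Pr(\vartheta_j\notin I_j\text{ for some }j\le K)+\frac1{2Kw\bar\Phi(h/\sqrt v)}.$$

*Proof.* Let $J$ be the first index with $\vartheta_j\notin I_j$, or $\infty$ if there is none. Then $\{J\ge j\}\in\mathcal H_j$. When $|I_j|\le2h$, the conditional probability of a miss at $j$ is at least $q=2w\bar\Phi(h/\sqrt v)$. Hence
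$$1\ge\sum_{j\le K}\Pr(J=j)\ge q\sum_{j\le K}\Pr(J\ge j,\ |I_j|\le2h)\ge q\sum_{j\le K}\big\{\Pr(|I_j|\le2h)-\Pr(J\le K)\big\}.\qquad\square$$

**Lemma S2.** Let $G_n=\sqrt n\,\bar Z_n$.

1. For $\Lambda>1$ and $\lambda<1$, $\ \sup_{a\ge1}\mathbb E\exp\big(\frac\lambda2\max_{a\le n\le\Lambda a}G_n^2\big)<\infty$.
2. Let $A_j$ be an indicator determined by $(G_n)_{2^j\le n<2^{j+1}}$. For every finite set $S$, $\operatorname{var}\sum_{j\in S}A_j\le C\sum_{j\in S}\mathbb EA_j$, with $C$ universal.

*Proof.* For $x\ge1$, cover $[a,\Lambda a]$ by $O(x^2)$ ranges whose endpoints have ratio $1+x^{-2}$. On each range, Doob's exponential inequality gives
$$\Pr(\max|G_n|>x)\le2\exp\Big(-\frac{x^2}{2(1+x^{-2})}\Big)\le2e^{(1-x^2)/2}.$$
A union bound and integration give the first claim.

For $i<j$, the Markov property shows that $\operatorname{cov}(A_i,A_j)$ is the covariance of $\mathbb E[A_i\mid G_{2^{i+1}}]$ and $\mathbb E[A_j\mid G_{2^j}]$. By Gebelein's inequality, it is at most $2^{-(j-i-1)/2}(\mathbb EA_i+\mathbb EA_j)/2$. Summing gives the second claim. $\square$

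## S3 Proofs

### S3.1 Proof of Theorem 1

We may take $\mu=0$ and $\sigma=1$.

*Construction.* Let $t_j=j(j+1)/2$. Block $j$ consists of the $j$ times in $(t_{j-1},t_j]$, and different blocks are generated independently.

For block $j$, put $b=\lceil\sqrt j\rceil$ and draw $b+j$ i.i.d. inputs from $P$. Place the first $b$ in the slots of a buffer. At each of the $j$ steps, choose a slot uniformly and independently, output its content as $O_t$, and refill it with the next input. Discard the $b$ leftover items at the end of the block. Let $\Xi$ be the list of all inputs of all blocks.

Given the slot choices, the outputs and leftovers are distinct inputs. They are therefore i.i.d. with law $P$ and independent of the slot choices. For the same reason, the buffer holds $b$ i.i.d. draws at each step.

The sum of $g$ over the buffer equals its sum over the block's inputs so far, minus its sum over the block's outputs so far. The buffer average before step $t$ is thus a function of $(\Xi,O_1,\dots,O_{t-1})$. Since the next slot is uniform, this average is $\mu_t$. In particular, $\mathbb E\mu_t^2=1/b=O(t^{-1/4})$.

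*Block sums.* The variables $D_t=Y_t-\mu_t$ are martingale differences, with $\mathbb ED_t^2=1-1/b$ and $\|D_t\|_p\le2\|g\|_p$. Let $\omega_j$ be their sum over block $j$, and $\omega_j^*$ their largest absolute partial sum within it. Then
$$\mathbb E\omega_j^2=j(1-1/b),\qquad\mathbb E(\omega_j^*)^p\le Cj^{p/2}.$$

We next condition on the whole output sequence $O$. The item output at step $i$ of a block was in the buffer at step $s\le i$ exactly when its slot was not chosen at steps $s,\dots,i-1$. This event has probability $(1-1/b)^{i-s}$ and is independent of $O$. The leftovers contribute conditional mean zero. Hence
$$a_j:=\mathbb E[\omega_j\mid O]=\sum_{i=1}^jY_{t_{j-1}+i}\Big\{1-\frac1b\sum_{s=1}^i(1-1/b)^{i-s}\Big\}=\sum_{i=1}^j(1-1/b)^i\,Y_{t_{j-1}+i}.$$
It follows that $\mathbb Ea_j^2\le b$, and that $\omega'_j=\omega_j-a_j$ satisfies
$$\mathbb E(\omega'_j)^2=j+O(\sqrt j),\qquad\mathbb E|\omega'_j|^p\le Cj^{p/2}.$$

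*Embedding.* Given $O$, the $\omega'_j$ are independent and centred. The conditional law $\lambda_j$ of $\omega'_j$ depends only on the outputs of block $j$.

Take a Brownian motion $B$ independent of $O$, and embed $\lambda_1,\lambda_2,\dots$ successively, with durations $\tau_1,\tau_2,\dots$. Jointly with $O$, the embedded increments have the same law as $(\omega'_j)$. By the transfer theorem [13, Theorem 6.10], we can realise $B$ and $(\tau_j)$ on an extension of the original space so that
$$\omega'_1+\dots+\omega'_j=B(\tau_1+\dots+\tau_j),$$
with $B$ still independent of $O$.

Given $O$, the $\tau_j$ are independent, and each conditional law depends only on its own block. They are therefore also independent unconditionally, with $\mathbb E\tau_j=j+O(\sqrt j)$ and $\mathbb E\tau_j^{p/2}\le Cj^{p/2}$.

*Remainders.* Fix $\zeta\in(\frac12+\frac1p,1)$. Then $\zeta>3/4$, and both $\sum j^{p/2-p\zeta}$ and $\sum j^{1/2-2\zeta}$ converge. The strong law with $q=p/2$, the strong law with $q=2$, and the Borel–Cantelli lemma give, respectively,
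$$\sum_{i\le j}\tau_i=t_j+o(j^{2\zeta}),\qquad\sum_{i\le j}a_i=o(j^\zeta),\qquad\omega_j^*=o(j^\zeta)\quad\text{a.s.}$$
The reflection principle and Borel–Cantelli also give, along integers $t$,
$$\sup_{|s|\le t^\zeta}|B(t+s)-B(t)|=O\big(\sqrt{t^\zeta\log t}\big)\quad\text{a.s.}$$
For $t$ in block $j$, we have $t\asymp j^2$ and $|t-t_j|\le j$. Combining these bounds,
$$\sum_{i\le t}D_i=B(t)+O\big(t^{\zeta/2}\sqrt{\log t}\big)\quad\text{a.s.}$$
Set $Z'_t=B(t)-B(t-1)$ and divide by $t$. Taking $\zeta$ close to $\frac12+\frac1p$ proves (3). $\square$

### S3.2 Proof of Theorem 2

Put $\gamma_t=\varepsilon^{-1/2}t^{1/4}\sqrt{\log(et)}$, and choose $\phi_t\in(0,\pi/2)$ with $\cot\phi_t=\gamma_t$. The seed consists of independent standard normals $H_0,V_1,V_2,\dots$. At time $t$, apply two rotations:
$$
\begin{aligned}
\widetilde Y_t&=Z_t\cos\phi_t-H_{t-1}\sin\phi_t,&\qquad H'_t&=Z_t\sin\phi_t+H_{t-1}\cos\phi_t,\\
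Z'_t&=V_t\cos\phi_t+H'_t\sin\phi_t,&H_t&=H'_t\cos\phi_t-V_t\sin\phi_t.
\end{aligned}
$$
The map from $(H_0,Z_{1:t},V_{1:t})$ to $(\widetilde Y_{1:t},Z'_{1:t},H_t)$ is orthogonal, so the latter variables are i.i.d. standard normal.

Take $\mu_t=-H_{t-1}/\gamma_t$. By induction, this is a function of the seed and $Y_1,\dots,Y_{t-1}$. We have $Y_t=\mu_t+Z_t=\widetilde Y_t/\cos\phi_t$. Thus the $Y_t$ are independent $\mathcal N(0,1+\gamma_t^{-2})$ variables, independent of $(Z'_t)$. Their Kullback–Leibler divergence from i.i.d. standard normals is
$$\frac12\sum_t\big\{\gamma_t^{-2}-\log(1+\gamma_t^{-2})\big\}\le\frac{\varepsilon^2}4\sum_t\frac1{t\log^2(et)}\le\frac{\varepsilon^2}2.$$
Pinsker's inequality gives the first claim.

Inverting the second rotation gives $H'_t=Z'_t\sin\phi_t+H_t\cos\phi_t$. Comparing this with the definition of $H'_t$ yields
$$Z_t-Z'_t=\gamma_t(H_t-H_{t-1}).$$
Since $\gamma_t$ increases, summation by parts gives $t|\bar Z_t-\bar Z'_t|\le2\gamma_t\max_{0\le i\le t}|H_i|$.

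By a union bound, with probability at least $1-\varepsilon/2$ we have $H_i^2\le2\log\{2(i+1)(i+2)/\varepsilon\}$ for all $i\ge0$. On that event, $\max_{i\le t}|H_i|\le2\sqrt{\log(4t/\varepsilon)}$ for all $t\ge1$. This gives the second claim. $\square$

### S3.3 Proofs of Theorem 3 and Corollary 1

In case (a), use (3) to choose $A$ such that $|\bar Y_t-\bar\mu_t-\sigma\bar Z'_t|\le e_t$ for all $t$, with probability at least $1-\varepsilon$. Together with (2), this gives
$$\Pr\big(\sigma\bar Z'_t\in\bar Y_t-C_t+[-e_t,e_t]\text{ for all }t\big)\ge1-\alpha-\varepsilon.$$
Condition on the observations and the side information. The intervals are then fixed, while $(\bar Z'_t)$ remains a centred Gaussian process. On any finite horizon, Anderson's inequality shows that centring the intervals at zero cannot decrease the probability. Unbounded intervals are replaced by $\mathbb R$. Letting the horizon grow and averaging proves (4).

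In case (b), translate and rescale so that $\mu=0$ and $\sigma=1$. The same argument with Theorem 2 gives probability at least $1-\alpha-\varepsilon/2$. Replacing the law of $(Y_t)$ by the i.i.d. law costs at most another $\varepsilon/2$. $\square$

For the corollary, and again in Section S3.4, we use the grid
$$n_0=0,\qquad n_j=K^j\quad(j\ge1),\qquad L=\sqrt{2\log K}.\tag{S1}$$
As $K\to\infty$, we have $\max_{1\le j\le K}\sqrt{n_j}\,\ell_{n_j}\le(1+o(1))L$, and $\bar\Phi(xL)=K^{-x^2+o(1)}$ for fixed $x>0$.

Take $\sigma=1$ and $\max(k,0)<k'<1$. Let $\mathcal H_j$ be generated by the data, the side information and $Z'_1,\dots,Z'_{n_{j-1}}$. Apply Lemma S1 with
$$\vartheta_j=\sqrt{n_j}\,\bar Z'_{n_j},\qquad I_j=\big[\pm\sqrt{n_j}\,(|C_{n_j}|/2+e_{n_j})\big],$$
and with $w=1$, $v=1-1/K$ and $h=k'L$. By (4), for large $K$,
$$\min_{1\le j\le K}\Pr(|C_{n_j}|\le2k\ell_{n_j})\le\alpha+\varepsilon+K^{k'^2-1+o(1)}.$$
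Let $K\to\infty$, noting that $n_j\ge K$, and then let $\varepsilon\to0$. $\square$

### S3.4 Proof of Theorem 4: lower bounds

Take $\sigma=1$, and suppose that $(C_n)$ achieves the value $k$ in Definition 2. Draw $m\sim\mathcal N(0,1)$, and let $\bar Q$ be the resulting mixture of the $Q_m$. By dominated convergence, $\bar Q(|C_n|\le2k\ell_n)\to1$.

Use the grid (S1). Let $m_j$ and $s_j^2=(1+M_{n_j}/\sigma_f^2)^{-1}$ be the posterior mean and variance of $m$ given the first $M_{n_j}$ predictions. Given those predictions, $\sqrt{n_j}\,m_{j+1}$ is normal with variance
$$n_j(s_j^2-s_{j+1}^2)=c^2+o(1),$$
uniformly in $j\ge1$ as $K\to\infty$. Also, $\sqrt{n_j}(m-m_{j+1})$ is centred normal with variance $O(1/K)$. With probability $1-o(1)$, it therefore lies in $[-1,1]$ for all $j\le K$.

Let $I_j=\sqrt{n_j}\,C_{n_j}+[-2,2]$. Let $\mathcal H_j$ be generated by the first $M_{n_j}$ predictions, all residuals, the procedure's randomisation, and the extra variables named below. In each case, the rectifiers are generated independently of $m$ and the predictions.

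*Constant rectifier.* There is nothing to prove if $c=0$. Otherwise take $\Delta\equiv0$ and $\vartheta_j=\sqrt{n_j}\,m_{j+1}$. Lemma S1 applies with $w=1$ and $v=c^2+o(1)$.

*Predictable rectifier.* Generate the residuals by Theorem 2, with $\varepsilon<1-\alpha$. Add $Z'_1,\dots,Z'_{n_{j-1}}$ to $\mathcal H_j$, and take
$$\vartheta_j=\sqrt{n_j}\,(m_{j+1}-\bar R_{n_j}+\bar Z'_{n_j}).$$
Lemma S1 applies with $w=1$ and $v=1+c^2+o(1)$.

*Deterministic rectifier.* Fix $s\in(0,1)$ and put $u=1/(\sqrt K\log K)$. Draw $\xi_1,\dots,\xi_K$ independently from $(1-u)\delta_0+u\mathcal N(0,s^2)$. Set $\Delta_i=\xi_j/\sqrt{n_j-n_{j-1}}$ for $n_{j-1}<i\le n_j$, and $\Delta_i=0$ for $i>n_K$.

The normalised sums of residuals over these ranges are sufficient for $\xi$, and have independent laws $\mathcal N(\xi_j,1)$. The chi-squared divergence of the data law from $\bar Q$ is therefore
$$\Big[1+u^2\big\{(1-s^4)^{-1/2}-1\big\}\Big]^K-1\longrightarrow0.$$

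Given all residuals, the $\xi_j$ are independent. Each posterior has a normal component of variance $s^2/(1+s^2)$. Its weight is at least $u/2$, because the density ratio of $\mathcal N(0,1+s^2)$ to $\mathcal N(0,1)$ is at least $1/\sqrt2$.

Add $\xi_1,\dots,\xi_{j-1}$ to $\mathcal H_j$, and take $\vartheta_j=\sqrt{n_j}(m_{j+1}-\bar\Delta_{n_j})$. The coefficient of $\xi_j$ in $\vartheta_j$ is $-1+o(1)$. Lemma S1 applies with $w=u/2$ and $v=c^2+s^2/(1+s^2)+o(1)$.

*Conclusion.* Set $\varepsilon=0$ in the constant and deterministic cases. In all three cases, the data law is within $\varepsilon/2+o(1)$ of $\bar Q$ in total variation. Moreover, $|\vartheta_j-\sqrt{n_j}\,\bar\theta_{n_j}|\le2$ for all $j\le K$, outside an event of probability $\varepsilon/2+o(1)$. For any $k'>k$, Lemma S1 with $h=k'L$ gives
$$1-\frac\varepsilon2-o(1)\le\alpha+\frac\varepsilon2+\frac1{wK^{1-k'^2/v+o(1)}}.$$
Since $\alpha+\varepsilon<1$, the last denominator must remain bounded.

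Letting $k'\downarrow k$, we obtain $k^2\ge c^2$ in the constant case and $k^2\ge1+c^2$ in the predictable case. In the deterministic case $w=K^{-1/2+o(1)}$, so $k^2\ge\frac12\{c^2+s^2/(1+s^2)\}$. Letting $s\uparrow1$ gives $k^2\ge\frac14+\frac{c^2}2$. Finally, $\kappa_{\rm det}\ge\kappa_{\rm const}$, because constant sequences are deterministic. $\square$

### S3.5 Proof of Theorem 4: upper bounds

Again take $\sigma=1$. We may assume $c>0$. If $c=0$, discarding unlabelled points produces an arbitrarily small positive $c$, and the three formulas are continuous in $c$.

Let $\widehat m_n$ be the mean of the $M_n$ predictions. Put
$$U_n=\sqrt{M_n}\,(\widehat m_n-m)/\sigma_f,\qquad G_n=\sqrt n\,\bar Z_n,\qquad c_n=\sigma_f\sqrt{n/M_n}\to c.$$
Block $j$ now means the times $2^j\le n<2^{j+1}$. For $K$ a power of two, *epoch $K$* consists of the blocks $K\le j<2K$. Within it, $L=\sqrt{2\log K}$ satisfies $L/\sqrt n\sim\ell_n$.

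Let $G_j^*$ and $U_j^*$ be the maxima of $|G_n|$ and $|U_n|$ over block $j$. They are independent, and $M_n$ varies by a bounded factor within a block. Lemma S2 and Markov's inequality give, for each fixed $x>0$,
$$\Pr\big((G_j^*)^2+(U_j^*)^2\ge xL^2\big)\le K^{-x+o(1)}.\tag{S2}$$

It suffices to bound the probability of a miss in epoch $K$ by a negative power of $K$, uniformly over $m$ and the rectifiers. These bounds are summable over powers of two, so reporting $\mathbb R$ before a sufficiently late epoch gives any desired level.

*Predictable rectifier.* For $k>\sqrt{1+c^2}$, report $[\widehat m_n-\bar R_n\pm kL/\sqrt n]$. The scaled error is $c_nU_n-G_n$, whatever the drift. By Cauchy–Schwarz and (S2), the probability of a miss in the epoch is at most $K^{1-k^2/(1+c^2)+o(1)}$.

*Constant rectifier.* For $k>c$, (S2) likewise makes $[\widehat m_n\pm kL/\sqrt n]$ a $1-\alpha/2$ CS for $m$. Subtract the interval (1) for $\Delta$, with $\alpha/2$ in place of $\alpha$. Under $Q_m$, this adds only $O_P(n^{-1/2})$ to the width.

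*Deterministic rectifier: the procedure.* Let $k^2>\max\{c^2,\frac14+\frac{c^2}2\}$. Choose $c_+>c$ for which this inequality still holds, and consider epochs late enough that $c_n\le c_+$. By Cauchy–Schwarz, for every $y$,
$$2y^2+\frac{(k-y)^2}{c_+^2}\ge\frac{k^2}{1/2+c_+^2}>\frac12.$$
We can therefore choose $\delta>0$, with $1/(2\delta)$ an integer, such that $k-\delta>c_+$, $k>\frac12+4\delta$, and
$$y^2+(y-\delta)^2+\frac{(k-y-4\delta)^2}{c_+^2}\ge\frac12+3\delta\qquad(0\le y\le\tfrac12).\tag{S3}$$

Write $T_n=\sqrt n\,\bar R_n=\nu_n+G_n$, where $\nu_n=\sqrt n\,\bar\Delta_n$ is deterministic. For $y$ in the grid $\{\delta,2\delta,\dots,\frac12\}$, let $A_j^y$ indicate that $|T_n|>2yL$ somewhere in block $j$. Let $q_j^y$ be its expectation when $\Delta\equiv0$. By (S2), $q_j^y\le K^{-4y^2+o(1)}$.

Call a time $n$ in epoch $K$ *quiet* if $|T_n|\le\delta L$ and
$$\sum_{j=K}^J(A_j^y-q_j^y)\le K^{1/2-2y^2+\delta}\tag{S4}$$
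for every grid value $y$ and every earlier block $J$ of the epoch. Report $[\widehat m_n\pm kL/\sqrt n]$ at quiet times, and $\mathbb R$ otherwise.

*Width.* Suppose $\Delta\equiv0$. Each sum in (S4) splits into at most $1+\log_2K$ sums over dyadic ranges of indices. By Cauchy–Schwarz and Lemma S2, the expected maximum over $J$ of its square is at most
$$C(1+\log_2K)^2\sum_{j=K}^{2K-1}q_j^y\le K^{1-4y^2+o(1)}.$$
Thus (S4) holds throughout the epoch with probability at least $1-K^{-2\delta+o(1)}$. Since $T_n$ is standard normal, time $n$ is quiet with probability tending to one.

*Coverage.* Fix any deterministic rectifier sequence. Call a block *$y$-high* if $|\nu_n|\ge yL$ somewhere in it. Anderson's inequality gives $\mathbb EA_j^y\ge q_j^y$ for every block. For a $y$-high block,
$$\mathbb EA_j^y-q_j^y\ge\bar\Phi(yL)-q_j^y=K^{-y^2+o(1)}.$$

Put $d_y=\lceil K^{1/2-y^2+2\delta}\rceil$. If the epoch has at least $d_y$ blocks that are $y$-high, let $J_y$ be the $d_y$th of them. This index is deterministic. At $J=J_y$, the sum in (S4) has mean
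$$\mathcal E\ge K^{1/2-2y^2+2\delta+o(1)},$$
which is at least twice the threshold for large $K$. By Lemma S2, its variance is at most $C(\mathcal E+K^{1-4y^2+o(1)})$. Since $y\le\frac12$, Chebyshev's inequality shows that (S4) holds at $J_y$ with probability at most $K^{-2\delta+o(1)}$.

Exclude these events for all grid values $y$. Any $y$-high block containing a quiet time is then among the first $d_y$ such blocks.

A miss at a quiet time $n$ implies both
$$|\nu_n|+c_+|U_n|>kL\qquad\text{and}\qquad|G_n|\ge|\nu_n|-\delta L.$$
We bound its probability using (S2), in three cases.

1. If $|\nu_n|<\delta L$, then $|U_n|>(k-\delta)L/c_+$. A union bound over the $K$ blocks gives $K^{1-(k-\delta)^2/c_+^2+o(1)}$.
2. If $yL\le|\nu_n|<(y+4\delta)L$ for a grid value $y$, then $|G_n|\ge(y-\delta)L$ and $|U_n|\ge(k-y-4\delta)L/c_+$. A union bound over the first $d_y$ blocks that are $y$-high gives $K^{-\delta+o(1)}$, by (S3).
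3. If $|\nu_n|\ge(\frac12+4\delta)L$, then $|G_n|\ge(\frac12+3\delta)L$. A union bound over the first $d_{1/2}$ blocks that are $\frac12$-high gives $K^{1/4+2\delta-(1/2+3\delta)^2+o(1)}\le K^{-\delta+o(1)}$.

These cases cover every value of $\nu_n$. All exponents are negative for large $K$, and none of the $o(1)$ terms depends on $m$ or on the rectifiers. Hence $\kappa_{\rm det}\le k$, which completes the proof. $\square$
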